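# A SHORT PROOF OF MÜLLER'S FUNCTIONAL LIMIT THEOREM FOR CHANGE-POINTS IN NONPARAMETRIC REGRESSION

Claude

*Autonomous unpublished manuscript*

Müller (1992) showed that the rescaled difference of two one-sided kernel smoothers converges weakly, near a jump of a regression function or of one of its derivatives, to a polynomial with one Gaussian coefficient. A short proof is given under the original assumptions: equidistant design, i.i.d. errors with finite variance and the same kernels and bandwidths. The process is differentiated once, and continuity of translation in $L^2$ shows that the random part of its derivative is asymptotically constant. One scalar central limit theorem then suffices, with no tightness criterion and no joint distributions. The limit laws for the estimated location and size of the jump are deduced under two further conditions, one on the kernel and one on bandwidth and error moments. Examples show that neither condition can simply be omitted.

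*AMS subject classifications.* Primary 62G05; secondary 62G20, 60F17.

*Key words and phrases.* Change-point, functional limit theorem, jump size, one-sided kernel, mean square differentiability.

**1. Introduction.** A jump in a regression curve, or in one of its derivatives, can be located by smoothing the data separately on either side of each point and finding where the two fits differ most. The distribution theory of this method rests on Theorem 3.1 of Müller (1992), a functional limit theorem for the difference of the fits near the jump. His approach follows that of Eddy (1980) for the mode of a density. Related kernel estimators for several jumps were studied by Wu and Chu (1993), and structural breaks in more general regression settings by Delgado and Hidalgo (2000). For least squares estimation of a blurred step function, see Boysen and Munk (2008).

The original proof has five lemmas, for the mean, the covariance, marginal normality, joint normality and tightness. These are combined by the theory of weak convergence of continuous processes. The limit, however, is a fixed polynomial plus a line with a random slope. We therefore show directly that the *derivative* of the process is close in mean to a fixed monomial plus one random variable. Integration turns this pointwise statement into a uniform one. Apart from calculus and Slutsky's theorem, the proof needs only the Lindeberg theorem and continuity of translation in $L^2$.

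The ingredients are classical. Linearizing the derivative of a kernel estimate goes back to Parzen (1962), and Müller uses higher derivatives of the same process for the rate in his Lemma 4.1. Replacing pointwise smoothness by smoothness in mean square is an idea of Le Cam (1970); compare Pollard (1985). Writing a difference quotient as an average of derivatives is the usual way to verify such smoothness, as in van der Vaart (1998), Lemma 7.6. Our contribution is to apply this device to Müller's process, for which we know of no earlier proof of this kind.

We work in the model

$$\text{(M1)}\qquad y_i=g(t_i)+\varepsilon_i,\qquad 1\le i\le n.$$

The points $t_1<\dots<t_n$ in $[0,1]$ have constant spacing $d=d_n$ with $nd\to1$. The errors are i.i.d., with a law not depending on $n$, mean $0$ and variance $\sigma^2<\infty$. For an integer $\nu\ge0$, an even integer $k\ge2$ and a point $\tau\in(0,1)$,

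$$\text{(M2)}\qquad g^{(\nu)}=f^{(\nu)}+\Delta_\nu 1_{[\tau,1]},\qquad f\in\mathscr C^{k+\nu}([0,1]),\quad \Delta_\nu>0.$$

For $\nu\ge1$ this means that $g^{(\nu-1)}$ is an indefinite integral of the right-hand side. In all cases $g$ has finite total variation $V$.

Section 2 introduces the kernels and estimators. The theorem and its corollary are stated in Section 3, and the extra conditions of the corollary are discussed in Section 4. Section 5 contains the entire proof of the theorem, and Section 6 that of the corollary. Müller's results on global $L^p$ rates are not treated.

**2. One-sided kernels and the estimators.** We retain Müller's labels and list the parts of his conditions that will be used. His (K1) concerns a two-sided kernel which does not occur here. The bandwidths $b=b(n)$ satisfy

$$\text{(B1)}\qquad b\to0,\qquad N:=nb^{2\nu+1}\to\infty,\qquad Nb^{2k}=O(1).$$

Let $\mu$ be an integer and $m=\mu+\nu$. The kernel $K_-$ vanishes outside $[0,1]$, and

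$$\text{(K2)}\qquad\begin{gathered}K_-\in\mathscr C^m([0,1]),\qquad K_-^{(j)}(0)=K_-^{(j)}(1)=0\quad(0\le j<m),\\ \int K_-=1,\qquad \int v^jK_-(v)\,dv=0\quad(1\le j<k);\end{gathered}$$

$$\text{(K3)}\qquad K_+(v)=K_-(-v);$$

$$\text{(K4)}\qquad \mu\ge1,\qquad m\text{ is odd},\qquad K_-^{(m)}(0)>0.$$

Müller states (K3) for the $\nu$th derivatives, which is equivalent because of the boundary conditions. The Lipschitz condition in his (K4) will not be needed. Put

$$H=K_+-K_-,\qquad L=H^{(\nu)},\qquad a=\Delta_\nu K_-^{(m)}(0)/m!>0.$$

The function $H$ is odd and vanishes outside $[-1,1]$. Since $\nu<m$, the functions $H,H',\dots,H^{(\nu)}$ are Lipschitz on $\mathbb R$, and $L'$ is bounded and continuous off $\{-1,0,1\}$. By (K2), (K3) and evenness of $k$,

$$\int v^jH(v)\,dv=0,\qquad 0\le j\le k. \tag{2.1}$$

Taylor's formula for $y>0$, together with oddness of $H$ and $m$, gives

$$\Delta_\nu H(y)=-ay^m+o(|y|^m),\qquad y\to0. \tag{2.2}$$

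With $\|\cdot\|$ denoting the norm of $L^2(\mathbb R)$, we also have $\|L^{(j)}\|^2=2\int K_-^{(\nu+j)}(v)^2\,dv$ for $j=0,1$.

Let $s_0=0$, $s_n=1$, $s_i=(t_i+t_{i+1})/2$ for $0<i<n$, and $I_i=[s_{i-1},s_i)$. The right-sided estimate of $g^{(\nu)}(t)$ minus the left-sided one is

$$\hat\Delta^{(\nu)}(t)=\frac1{b^{\nu+1}}\sum_{i=1}^ny_i\int_{I_i}L\Big(\frac{t-u}b\Big)\,du. \tag{2.3}$$

Fix a closed interval $Q\subset(0,1)$ with $\tau$ in its interior, and let $\hat\tau$ be the smallest maximizer of (2.3) over $Q$. Throughout, $n$ is so large that the windows $[t-b,t+b]$, $t\in Q$, meet only the cells $I_2,\dots,I_{n-1}$, all of which have length $d$. The letters $c$ and $C$ denote positive constants.

**3. Weak convergence of the local process and limit laws for the estimators.** Let $h=N^{-1/(2m)}$, so that $h\to0$ and $h^{-m}=N^{1/2}$. Müller's local deviation process is

$$\zeta_n(z)=h^{-m-1}\big(\hat\delta(hz)-\hat\delta(0)\big),\qquad\text{where }\hat\delta(y)=\hat\Delta^{(\nu)}(\tau+by). \tag{3.1}$$

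For $\phi\in L^2(\mathbb R)$ write $\phi_y=\phi(y+\cdot)$ and

$$W_n(\phi)=\Big(\frac nb\Big)^{1/2}\sum_{i=2}^{n-1}\varepsilon_i\int_{I_i}\phi\Big(\frac{\tau-u}b\Big)\,du.$$

Finally, set

$$X_n=W_n(L'),\qquad p(x,z)=xz-\frac{a\,z^{m+1}}{m+1}.$$

THEOREM 3.1. *Assume* (M1), (M2), (B1) *and* (K2)–(K4). *For each* $0<M<\infty$,

$$E\sup_{|z|\le M}\big|\zeta_n(z)-p(X_n,z)\big|\to0, \tag{3.2}$$

*and* $X_n\to_{\mathscr D}X\sim\mathscr N(0,\sigma^2\|L'\|^2)$. *Consequently* $\zeta_n\Rightarrow\zeta=p(X,\cdot)$ *in* $\mathscr C([-M,M])$. *The limit is the continuous Gaussian process with*

$$E\zeta(z)=-\frac{\Delta_\nu K_-^{(\mu+\nu)}(0)}{(\mu+\nu+1)!}\,z^{\mu+\nu+1},\qquad \operatorname{cov}\big(\zeta(z_1),\zeta(z_2)\big)=2z_1z_2\sigma^2\int K_-^{(\nu+1)}(v)^2\,dv.$$

The last two sentences are Müller's Theorem 3.1. The approximation in mean (3.2) is an additional conclusion.

The theorem is local, while $\hat\tau$ maximizes over all of $Q$. To pass to $\hat\tau$ we impose

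$$\text{(A1)}\qquad F(y):=\int_0^yK_-(v)\,dv>0,\qquad 0<y\le1,$$

and, for some $s\ge2$,

$$\text{(A2)}\qquad E|\varepsilon_1|^s<\infty,\qquad \frac N{\log n}\to\infty,\qquad \frac{nb^{\nu+1}}{n^{1/s}\log n}\to\infty.$$

COROLLARY 3.1. *If* (A1) *and* (A2) *hold in addition to the assumptions of Theorem* 3.1, *then*

$$N^{1/2}\Big(\frac{\hat\tau-\tau}b\Big)^m\to_{\mathscr D}\mathscr N\Big(0,\frac{2\sigma^2}{a^2}\int K_-^{(\nu+1)}(v)^2\,dv\Big), \tag{3.3}$$

$$N^{1/2}\big(\hat\Delta^{(\nu)}(\hat\tau)-\Delta_\nu\big)\to_{\mathscr D}\mathscr N\Big(0,2\sigma^2\int K_-^{(\nu)}(v)^2\,dv\Big). \tag{3.4}$$

**4. Examples and discussion.** The conditions of the corollary cover the standard choices. The kernel $K_-(v)=12v(1-v)(3-5v)$, for which $\nu=0$, $\mu=1$ and $k=2$, has $F(y)=y^2(18-32y+15y^2)>0$. Condition (A2) holds with $s=2$ when $b$ has the usual order $n^{-1/(2(k+\nu)+1)}$. It is also implied by Müller's conditions (M3) and (B2).

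Müller's Corollaries 3.1 and 3.2 assert (3.3) and (3.4) without (A1) and (A2), but some such conditions are needed. Indeed, either assertion implies $\hat\Delta^{(\nu)}(\hat\tau)\to_P\Delta_\nu$. For (3.3), this follows from Theorem 3.1 and the convergence $\hat\delta(0)\to_P\Delta_\nu$ given by Lemmas 5.1 and 5.2. This consistency fails in both of the following examples.

First, start from an admissible kernel, and choose $\psi\in\mathscr C_c^\infty(0,1)$ and $y_0$ with $\psi^{(k)}(y_0)\ne0$. Adding $\lambda\psi^{(k+1)}$ to $K_-$ changes neither its moments up to order $k$ nor its values near $0$ and $1$. For all but countably many $\lambda$ it also preserves the support $[0,1]$. A suitable $\lambda$ makes $F(y_0)<0$. Lemmas 5.1 and 5.2 then give

$$\hat\Delta^{(\nu)}(\hat\tau)\ge\hat\delta(y_0)\to_P\Delta_\nu\big(1-F(y_0)\big)>\Delta_\nu.$$

Second, take the polynomial kernel above, $g=\Delta_01_{[\tau,1]}$, standard normal errors and $b=(\log n)^{1/2}/n$, which satisfies (B1). Choose of the order of $1/b$ points in $Q\cap(\tau-d\,\mathbb N)$, at least $3b$ from $\tau$ and from each other. The values of $\hat\Delta^{(0)}$ at these points are i.i.d. centered normal variables. By the proof of Lemma 5.1, their variance is asymptotic to $\|L\|^2/(nb)$. Their maximum is therefore of order $(\log n)^{1/4}$, and $\hat\Delta^{(0)}(\hat\tau)\to_P\infty$.

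Theorem 3.1 itself holds in both examples.

**5. Auxiliary results and proof of Theorem 3.1.** The first lemma deals with the errors and the second with the regression function.

LEMMA 5.1. *For all* $\phi\in L^2(\mathbb R)$, $EW_n(\phi)^2\le\sigma^2nd\,\|\phi\|^2$. *If* $\phi$ *is bounded, compactly supported and continuous almost everywhere, then* $W_n(\phi)\to_{\mathscr D}\mathscr N(0,\sigma^2\|\phi\|^2)$.

PROOF. The intervals $J_i=(\tau-I_i)/b$, $1<i<n$, have length $d/b\to0$ and eventually cover any given compact set. Let $\bar\phi_n$ equal the average of $\phi$ on each $J_i$, and $0$ elsewhere. Then

$$W_n(\phi)=\sum c_i\varepsilon_i,\qquad c_i=(nb)^{1/2}\int_{J_i}\phi,\qquad \sum c_i^2=nd\,\|\bar\phi_n\|^2.$$

Jensen's inequality gives $\|\bar\phi_n\|\le\|\phi\|$, which proves the bound.

Under the further assumptions, $\bar\phi_n\to\phi$ almost everywhere, boundedly and with supports in a fixed compact set. Thus $\sum c_i^2\to\|\phi\|^2$, while $\max|c_i|=O((nb)^{-1/2})\to0$. For $\eta>0$, the Lindeberg sum is at most

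$$\Big(\sum c_i^2\Big)E\big[\varepsilon_1^2;\ |\varepsilon_1|\max|c_i|>\eta\big]\to0,$$

so the central limit theorem applies. □

LEMMA 5.2. *On* $D_n=\{y:\tau+by\in Q\}$,

$$N^{1/2}\hat\delta(y)=N^{1/2}\Delta_\nu\int_{-\infty}^yH(v)\,dv+W_n(L_y)+r_n(y), \tag{5.1}$$

*where* $r_n$ *is nonrandom and* $\sup_{D_n}(|r_n|+|r_n'|)\to0$.

PROOF. Let $g_n=g(t_i)$ on $I_i$. By (2.3),

$$N^{1/2}\hat\delta(y)=W_n(L_y)+\Big(\frac nb\Big)^{1/2}\int L\Big(y+\frac{\tau-u}b\Big)g_n(u)\,du.$$

Write $g_n=g+(g_n-g)$. After a change of variable and $\nu$ integrations by parts, the contribution of $g$ is

$$N^{1/2}\int H(v)\,g^{(\nu)}(\tau+by-bv)\,dv.$$

Inserting (M2) gives (5.1) with, for $j=0,1$,

$$r_n^{(j)}(y)=\Big(\frac nb\Big)^{1/2}\int L^{(j)}\Big(y+\frac{\tau-u}b\Big)(g_n-g)(u)\,du+N^{1/2}b^j\int H(v)f^{(\nu+j)}(\tau+by-bv)\,dv.$$

Differentiation under the integrals is permitted because $L$ and $f^{(\nu)}$ are Lipschitz.

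On each cell, $|g_n-g|$ is at most the variation of $g$ on that cell. Hence $\int_{s_1}^{s_{n-1}}|g_n-g|\le Vd$, and the first term is $O((nb)^{-1/2})$.

In the second term, expand $f^{(\nu+j)}$ about $\tau+by$ to degree $k-j$. The Taylor polynomial integrates to zero by (2.1). The remainder is uniformly $o(b^{k-j})$, since $f^{(\nu+k)}$ is uniformly continuous. So this term is $o(N^{1/2}b^k)$, which is $o(1)$ by (B1). □

PROOF OF THEOREM 3.1. Each weight in (2.3) is the integral of the continuous function $L$ over a moving interval, so $\zeta_n$ is continuously differentiable. By (3.1) and (5.1),

$$\zeta_n'(z)=\Delta_\nu h^{-m}H(hz)+W_n(L'_{hz})+r_n'(hz),\qquad hz\in D_n. \tag{5.2}$$

Subtract $X_n-az^m$ and apply the bound of Lemma 5.1 to $L'_{hz}-L'$. This gives

$$E\big|\zeta_n'(z)-X_n+az^m\big|\le\big|\Delta_\nu h^{-m}H(hz)+az^m\big|+\sigma(nd)^{1/2}\,\|L'_{hz}-L'\|+|r_n'(hz)|.$$

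All three terms tend to zero uniformly in $|z|\le M$: the first by (2.2), the second by continuity of translation in $L^2(\mathbb R)$, and the third by Lemma 5.2. Since $\zeta_n(0)=p(X_n,0)=0$,

$$E\sup_{|z|\le M}\big|\zeta_n(z)-p(X_n,z)\big|\le\int_{-M}^ME\big|\zeta_n'(z)-X_n+az^m\big|\,dz\to0.$$

This is (3.2).

Lemma 5.1 with $\phi=L'$ gives $X_n\to_{\mathscr D}X$. The map $x\mapsto p(x,\cdot)$ is continuous from $\mathbb R$ to $\mathscr C([-M,M])$, so $p(X_n,\cdot)\Rightarrow p(X,\cdot)$. By (3.2) and Slutsky's theorem, $\zeta_n$ has the same limit. Its mean and covariance are read off from the definition of $p$. □

**6. Proof of Corollary 3.1.** Put $Z_n=(\hat\tau-\tau)/(bh)$, which maximizes $\zeta_n$ over $D_n/h$. Note that $\int_{-\infty}^yH=1-F(|y|)$, where $F(y)=1$ for $y\ge1$.

LEMMA 6.1. *Under the assumptions of Corollary* 3.1, $P(|hZ_n|\le1)\to1$.

PROOF. We use the standard combination of truncation and an exponential inequality. Let $\kappa=nb^{\nu+1}$. For $y\in D_n$ write $N^{-1/2}W_n(L_y)=\sum w_i\varepsilon_i$. The weights vanish outside a block of at most $3nb$ consecutive indices. As $L$ is Lipschitz, $|w_{i+1}-w_i|\le Cd^2b^{-\nu-2}$, whence $\sum|w_{i+1}-w_i|\le C/\kappa$. Summation by parts yields

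$$\sup_{y\in D_n}N^{-1/2}|W_n(L_y)|\le\frac C\kappa\max_B\Big|\sum_{i\in B}\varepsilon_i\Big|, \tag{6.1}$$

where $B$ ranges over the at most $n^2$ blocks of length at most $3nb$.

Replace $\varepsilon_i$ by $\varepsilon_i1\{|\varepsilon_i|\le n^{1/s}\}$. The probability that any error is altered is at most $nP(|\varepsilon_1|^s>n)\to0$. Each truncated block sum has mean at most $n^{1/s}E|\varepsilon_1|^s=o(\kappa)$ in absolute value. By Bernstein's inequality, it differs from its mean by more than $\eta\kappa$ with probability at most

$$2\exp\Big(-\frac{\eta^2\kappa^2}{6nb\sigma^2+\frac43n^{1/s}\eta\kappa}\Big).$$

For fixed $\eta>0$ this is $o(n^{-2})$, by (A2) and $\kappa^2/(nb)=N$. Hence (6.1) is $o_p(1)$.

By (5.1), $\hat\delta(y)=\Delta_\nu(1-F(|y|))+o_p(1)$ uniformly on $D_n$. The leading term equals $\Delta_\nu>0$ at $y=0$ and vanishes for $|y|\ge1$, which proves the lemma. □

PROOF OF COROLLARY 3.1. By (A1) and (2.2), $\Delta_\nu F(y)\ge cy^{m+1}$ on $[0,1]$. Let $G_n(z)$ be the sum of the last two terms in (5.2). Lemmas 5.1 and 5.2 give $E|G_n(z)|\le C$ for $|hz|\le1$. Therefore

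$$T_n=\int_{|z|\le1/h}\frac{|G_n(z)|}{(1+|z|)^{3/2}}\,dz$$

has bounded expectation. Integrating (5.2), we obtain

$$\zeta_n(z)\le-c|z|^{m+1}+T_n(1+|z|)^{3/2},\qquad |hz|\le1.$$

Since $\zeta_n(Z_n)\ge\zeta_n(0)=0$ and $m+1\ge2$, this bound and Lemma 6.1 imply $Z_n=O_p(1)$.

The polynomial $p(X_n,\cdot)$ is maximized at $Z_n^*=(X_n/a)^{1/m}=O_p(1)$. For odd $m$ one has $|z^m-w^m|\ge2^{1-m}|z-w|^m$, and so

$$c\,|Z_n-Z_n^*|^{m+1}\le a\int_{Z_n^*}^{Z_n}\big(z^m-(Z_n^*)^m\big)\,dz=p(X_n,Z_n^*)-p(X_n,Z_n).$$

When $Z_n$ and $Z_n^*$ lie in $[-M,M]$ and $n$ is large, $\zeta_n(Z_n)\ge\zeta_n(Z_n^*)$. The right-hand side is then at most twice the supremum in (3.2). As $M$ is arbitrary, $Z_n-Z_n^*\to_P0$. Thus

$$N^{1/2}\Big(\frac{\hat\tau-\tau}b\Big)^m=Z_n^m=\frac{X_n}a+o_p(1),$$

which proves (3.3).

Finally, $\zeta_n(Z_n)=O_p(1)$ by (3.2). From (3.1) and (5.1),

$$N^{1/2}\big(\hat\Delta^{(\nu)}(\hat\tau)-\Delta_\nu\big)=h\,\zeta_n(Z_n)+W_n(L)+r_n(0)=W_n(L)+o_p(1).$$

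Lemma 5.1 with $\phi=L$ gives (3.4). □

## REFERENCES

BOYSEN, L. and MUNK, A. (2008). Jump estimation in inverse regression. Preprint, arXiv:0803.2119.

DELGADO, M. A. and HIDALGO, J. (2000). Nonparametric inference on structural breaks. *J. Econometrics* **96** 113–144.

EDDY, W. F. (1980). Optimum kernel estimators of the mode. *Ann. Statist.* **8** 870–882.

LE CAM, L. (1970). On the assumptions used to prove asymptotic normality of maximum likelihood estimates. *Ann. Math. Statist.* **41** 802–828.

MÜLLER, H.-G. (1992). Change-points in nonparametric regression analysis. *Ann. Statist.* **20** 737–761.

PARZEN, E. (1962). On estimation of a probability density function and mode. *Ann. Math. Statist.* **33** 1065–1076.

POLLARD, D. (1985). New ways to prove central limit theorems. *Econometric Theory* **1** 295–313.

VAN DER VAART, A. W. (1998). *Asymptotic Statistics*. Cambridge Univ. Press.

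WU, J. S. and CHU, C. K. (1993). Kernel-type estimators of jump points and values of a regression function. *Ann. Statist.* **21** 1545–1566.
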